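# Equilibrium Characterizations for Side Constrained Traffic Assignment with Nonconvex Restrictions and General Queue Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson showed that, under a constraint qualification, the solutions to a convexly side constrained asymmetric traffic assignment model are the Wardrop equilibria with queues, each queue being spread over the links in proportion to the gradient of its constraint. We drop both convexity and the gradient rule. For continuous data, we characterize the equilibria by a quasi-variational inequality and give a condition for their existence.

Our main result concerns a smooth, nondecreasing and nondegenerate restriction that bounds the total flows on finitely many groups of links, together with any smooth nonnegative queue distribution. We determine, up to boundary points, the loads at which an equilibrium is guaranteed in every network and for all continuous travel costs. They form an explicit convex set. It follows that three properties of such a restriction are equivalent: the characterization of Larsson and Patriksson holds in all strictly feasible models; all these models have an equilibrium; the feasible region is convex and the gradient rule is obeyed. For separable costs, under a constraint qualification, existence is equivalent to the gradient rule alone.

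**Keywords:** Traffic Assignment, Nonconvex Side Constraints, Variational Inequalities, Distributed Queues, Network Capacity, Degree Theory.

## 1 Introduction and motivation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a transportation network with fixed demands between given origin–destination (O-D) pairs. Let $F$ be the polytope of link flows obtained by assigning the demands to simple routes, and let $t:F\to\Re^{|\mathcal A|}$ be a positive and continuous, possibly asymmetric, link cost mapping. A flow $f\in F$ is a *Wardrop equilibrium* with respect to link costs $\bar t$ if only least-cost routes are used. Equivalently, $\bar t^{\,\mathrm T}(x-f)\ge0$ for all $x\in F$.

Flow restrictions are described by finitely many side constraints $g_k(f)\le0$, $k\in\mathcal K$, with solution set $G$. The side constrained model asks for an $f\in F\cap G$ such that

**[VIP-SC]**
$$t(f)^{\mathrm T}(x-f)\ge0,\qquad\forall x\in F\cap G.$$

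Larsson and Patriksson [11] extended the queue equilibrium of Payne and Thompson [14] to this model. Under a constraint qualification, every solution is a Wardrop equilibrium with respect to the costs
$$t(f)+\sum_{k\in\mathcal K}\beta_k\nabla g_k(f),\tag{1.1}$$
where $\beta_k\ge0$ vanishes unless constraint $k$ is saturated [11, Theorem 2.1]. For convex constraints the converse also holds [11, Theorem 3.2]. The $k$th term of the sum is read as the delay in a queue that is distributed over several links.

As a description of queueing, this characterization rests on two hypotheses. The first is convexity. It fails, for example, when the capacity of a minor stream at a junction is a strictly convex, decreasing function of the major flow. The second is the *gradient rule*: delays are shared among the links in proportion to the partial derivatives of the constraint. This is postulated in [11, Assumption 3.4], although a signal or a metering policy may share them quite differently.

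We determine what remains without these hypotheses. Section 2 treats arbitrary continuous constraints and queue distributions, by standard arguments. Section 3 associates a convex set, the *kernel*, with each smooth restriction satisfying Assumption 3.1. Loads in its interior guarantee an equilibrium in every network, and positive loads outside it do not (Theorem 3.3). Section 4 deduces that the mere existence of equilibria in all strictly feasible models forces the full characterization of [11] (Theorem 4.1). To our knowledge these exact results are new.

The closest earlier work, besides [11, 12], is that of Smith on responsive signals. His policy $P_0$ equalizes the products of saturation flow and delay, which is the gradient rule for a linear junction constraint. He showed that it yields an equilibrium whenever the demand is within the capacity of the network, and that a standard policy need not do so [16, 17]; see also [18]. Our Theorem 2.3 and Lemma 3.4 follow these two ideas. Other equilibrium notions for capacitated networks are studied in [2, 13], and recent characterizations of flows supported by prices appear in [4, 5].

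We also borrow from other fields. Index theory for nonconvex regions is developed in [15]. General pricing rules for nonconvex technologies, and failures of existence under marginal pricing, are known in economics [1, 9]. The question of which local rules guarantee an equilibrium in *every* system is modelled on work on finite games [3, 7].

## 2 Characterizations of equilibria under general queue distributions

In this section each $g_k$ is only assumed continuous. With it we associate a continuous *queue distribution* $\phi_k:F\to\Re^{|\mathcal A|}$, so that a queue of size $\beta_k$ causes the link delays $\beta_k\phi_k(f)$. Let $\mathcal K(f)=\{k\mid g_k(f)=0\}$.

**Definition 2.1** (equilibrium)**.** *A pair $(f,\beta)$ with $f\in F\cap G$ and $\beta\ge0$ is an* equilibrium *if $\beta_k=0$ for $k\notin\mathcal K(f)$ and $f$ is a Wardrop equilibrium with respect to $t(f)+\sum_k\beta_k\phi_k(f)$. We then call $f$ an* equilibrium flow.

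**Theorem 2.2** (characterization of equilibrium flows)**.** *For $f\in F\cap G$, let*
$$F(f)=\{x\in F\mid \phi_k(f)^{\mathrm T}(x-f)\le0,\ \forall k\in\mathcal K(f)\}.$$
*Then $f$ is an equilibrium flow if and only if*

**[QVIP-SC]**
$$t(f)^{\mathrm T}(x-f)\ge0,\qquad\forall x\in F(f).$$

**Proof.** The inequality says that $f$ minimizes $t(f)^{\mathrm T}x$ over the polytope $F(f)$. By linear programming duality, this holds exactly when there are $\beta_k\ge0$, $k\in\mathcal K(f)$, such that $f$ minimizes $[t(f)+\sum_k\beta_k\phi_k(f)]^{\mathrm T}x$ over $F$. □

To connect this with [11], let the $g_k$ be continuously differentiable. Call the model *regular* if $F\cap G\ne\emptyset$ and the Mangasarian–Fromovitz condition holds: for every $f\in F\cap G$ there is an $\bar f\in F$ with $\nabla g_k(f)^{\mathrm T}(\bar f-f)<0$ for all $k\in\mathcal K(f)$.

Consider a regular model obeying the gradient rule. For $x\in F(f)$ and $0<\varepsilon<1$, the vector $(1-\varepsilon)x+\varepsilon\bar f-f$ is a feasible direction of $F\cap G$ at $f$. Letting $\varepsilon\to0$ and applying Theorem 2.2 gives
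$$t(f)^{\mathrm T}p\ge0\text{ for all feasible directions }p\quad\Longrightarrow\quad f\text{ is an equilibrium flow}.\tag{2.1}$$
In particular, solutions to [VIP-SC] are equilibrium flows. If $G$ is convex, then $F\cap G\subseteq F(f)$, which gives the converse.

In general, existence cannot be inferred from [VIP-SC], and we use the following condition.

**Theorem 2.3** (existence)**.** *Suppose that some $\bar f\in F$ satisfies $g_k(\bar f)<0$ for all $k$, and*
$$\phi_k(f)^{\mathrm T}(f-\bar f)>0,\qquad\forall f\in F\cap G,\ \forall k\in\mathcal K(f).\tag{2.2}$$
*Then an equilibrium exists.*

**Proof.** The sets $S_k=\{f\in F\cap G\mid g_k(f)=0\}$ are compact, so the left-hand side of (2.2) has a lower bound $\delta>0$. On the compact set $\{f\in F\mid g_k(f)\ge0\}$, which omits $\bar f$, define
$$\psi_k(f)=\phi_k(f)+\big[\delta-\phi_k(f)^{\mathrm T}(f-\bar f)\big]_+\frac{f-\bar f}{\|f-\bar f\|^2}.$$
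Then $\psi_k(f)^{\mathrm T}(f-\bar f)\ge\delta$, and $\psi_k=\phi_k$ on $S_k$. The product $[g_k]_+\psi_k$, extended by zero, is continuous on $F$.

A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [8]. For $\nu=1,2,\dots$, let $f^\nu$ be a solution on $F$ for the mapping $t+\nu\sum_k[g_k]_+\psi_k$, and put $\beta_k^\nu=\nu[g_k(f^\nu)]_+$. Testing with $\bar f$ gives
$$\delta\sum_k\beta^\nu_k\le t(f^\nu)^{\mathrm T}(\bar f-f^\nu).$$
Hence a subsequence of $(f^\nu,\beta^\nu)$ converges to some $(f,\beta)$. Since $[g_k(f^\nu)]_+=\beta_k^\nu/\nu\to0$, we have $f\in G$. If $\beta_k>0$, then $f\in S_k$, and so $\psi_k(f)=\phi_k(f)$. Passing to the limit in the variational inequality shows that $(f,\beta)$ is an equilibrium. □

Strict feasibility alone is not sufficient, even under the gradient rule and with monotone costs.

**Example 2.4** (no equilibrium)**.** Four parallel links carry a demand of $9/2$, subject to
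$$f_1+f_2+f_1f_2\le3,\qquad f_3+f_4+f_3f_4\le3.$$
The flow $(9/4,0,9/4,0)$ is strictly feasible. Put $\sigma_1=f_1-f_2$ and $\sigma_2=f_3-f_4$, and let
$$t(f)=(5+\sigma_2,\ 5-\sigma_2,\ 5-\sigma_1,\ 5+\sigma_1).$$
The mean travel cost of every flow is $5$. If $\sigma=0$, each pair of links can carry at most $2$, so every feasible flow has $\sigma\ne0$.

Suppose that $(f,\beta)$ is an equilibrium for the costs (1.1). If one $\beta_i$ is zero, some link has generalized cost at most $5$. Comparison with the mean gives $\beta=0$, and then $\sigma=0$.

If both $\beta_i$ are positive, each pair is saturated and carries between $2$ and $5/2$, so all four links are used. Equality of their costs gives $2\sigma_2=\beta_1\sigma_1$ and $2\sigma_1=-\beta_2\sigma_2$, and again $\sigma=0$. Thus no equilibrium exists.

## 3 The loads that guarantee equilibrium queues

We now study a restriction independently of the network in which it is placed. It acts on $\ell$ *streams*. A stream is a set of links, such as an approach to a junction or the streets of one class in a zone, and its load is the total flow on these links. The restriction is a pair $(g,\phi)$ of functions of the load vector, and we write
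$$U=\{u\in\Re^\ell_+\mid g(u)\le0\},\qquad S=\{u\in\Re^\ell_+\mid g(u)=0\}.$$
The following assumption is in force for the rest of the paper.

**Assumption 3.1** (smooth restriction)**.** *The functions $g:\Re^\ell_+\to\Re$ and $\phi:\Re^\ell_+\to\Re^\ell_+$ are continuously differentiable, $g$ is nondecreasing, $g(0)<0$, and $U$ is bounded. For every $u\in S$, we have $\nabla g(u)^{\mathrm T}u>0$ and $\phi(u)\ne0$.*

The ray through a nonzero $y\ge0$ then meets $S$ in exactly one point $\rho(y)y$, where $g$ changes sign. The function $\rho$ is continuous, and it is continuously differentiable at positive vectors by the implicit function theorem. In particular, the positive points are dense in $S$. The restriction obeys the *gradient rule* if $\phi(u)$ is a positive multiple of $\nabla g(u)$ for all $u\in S$.

A *model* for $(g,\phi)$ consists of a network, demands, travel costs, and finitely many copies of the restriction. If copy $k$ has the stream–link incidence matrix $B_k$, then
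$$g_k(f)=g(B_kf),\qquad\phi_k(f)=B_k^{\mathrm T}\phi(B_kf).$$
The model is *strictly feasible* if some $\bar f\in F$ has $g_k(\bar f)<0$ for all $k$.

**Definition 3.2** (safe load and kernel)**.** *A load $x>0$ with $g(x)<0$ is* safe *if an equilibrium exists in every model in which some $\bar f\in F$ satisfies $B_k\bar f\le x$ for all $k$. The* kernel *of the restriction is the closed convex set*
$$D=\{x\in\Re^\ell_+\mid\phi(u)^{\mathrm T}(x-u)\le0,\ \forall u\in S\}.$$

Taking $u=\rho(x)x$ shows that positive points of $D$ lie in $U$, and that $g<0$ on $\operatorname{int}D$.

**Theorem 3.3** (the kernel determines the safe loads)**.**

**(a)** *Every $x\in\operatorname{int}D$ is safe.*

**(b)** *Let $x>0$, $g(x)<0$ and $x\notin D$. Then $x$ is not safe. There is a model without an equilibrium that has one O-D pair, disjoint routes and disjoint streams, and whose demand can be carried with loads at most $x$.*

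**(c)** *If $U$ is convex or the gradient rule holds, the model in* (b) *can be chosen with at most four routes and with affine, strongly monotone link costs.*

All our counterexamples are *parallel models*. Such a model is specified by a demand $d>0$, a finite set of routes, and positive continuous route costs $c_r(h)$ on the simplex $\{h\ge0\mid\sum_rh_r=d\}$. Each route $r$ belongs to one copy of the restriction and has a positive rational *load vector* $y_r$. The load $u^i$ of copy $i$ is the sum of $h_ry_r$ over its routes, and the delay on such a route is $\beta_i\phi(u^i)^{\mathrm T}y_r$.

To realize this in a network, let $L$ be a common denominator of the load vectors. Join an origin to a destination by internally disjoint paths, where path $r$ has $Ly_{rj}$ links in stream $j$ of its copy. A return link of constant cost, which lies on no route, makes the network strongly connected. Use the demand $d/L$, let $h_r$ be $L$ times the mean link flow on path $r$, and divide $c_r(h)$ equally among the links of that path. After absorbing a factor $L$ into $\beta$, the loads and delays are as stated. If $c$ is affine and monotone, so is $t$, and $t(f)+\varepsilon f$ is strongly monotone for $\varepsilon>0$.

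**Lemma 3.4** (two routes)**.** *Let $x,b>0$ be rational, with $g(x)<0<g(b)$. Suppose that $\phi(u)^{\mathrm T}(b-x)<0$ for all $u\in S\cap[x,b]$. Consider one copy, unit demand, and two routes with load vectors $x,b$ and costs $2,1$. This model has no equilibrium, even when $\varepsilon f$ is added to $t$ for small $\varepsilon>0$.*

**Proof.** Every feasible flow uses the first route, since $g(b)>0$. That route has the larger travel cost, and its delay is at least that of the second. □

If $U$ is nonconvex, a segment from $x$ may cross $S$ several times, and an earlier crossing may support an equilibrium. We therefore need to select the segment carefully. For $x,b>0$ and $s\in[0,1]$, write
$$y(s)=(1-s)x+sb,\qquad\rho(s)=\rho(y(s)),\qquad\phi(s)=\phi(\rho(s)y(s)),$$
$$m(s)=\frac{\phi(s)^{\mathrm T}(b-x)}{\phi(s)^{\mathrm T}y(s)},\qquad E=\{0,1\}\cup\{s\mid m(s)=0\}.$$
Both $\rho$ and $m$ are continuously differentiable in $(s,b)$.

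**Lemma 3.5** (choice of a segment)**.** *Let $x>0$, $g(x)<0$ and $x\notin D$. There are a rational $b>0$, points $s^*\in E$ and $e\in[0,1]$, and a number $\Delta>0$ such that:*

**(i)** *$m(0)\ne0$, $m(1)<0$, and all zeros of $m$ are simple, so that $E$ is finite;*

**(ii)** *$\rho(s^*)<1<\rho(0)$, and $\rho(s)>\rho(s^*)+2\Delta$ for all $s\in E\setminus\{s^*\}$;*

**(iii)** *$\rho(e)>\rho(s^*)$, and $\rho>\rho(s^*)-\Delta$ on the closed interval between $s^*$ and $e$.*

**Proof.** Choose a positive $\hat u\in S$ with $\phi(\hat u)^{\mathrm T}x>\phi(\hat u)^{\mathrm T}\hat u$. Since $g(x)<0$, the vectors $x$ and $\hat u$ are linearly independent. Let $\Gamma$ be the radial projection of $[x,\hat u]$ onto $S$. On this continuously differentiable arc put
$$R(u)=\frac{\phi(u)^{\mathrm T}\hat u}{\phi(u)^{\mathrm T}x}.$$
Then $R(\hat u)<1$. For $\theta\in(R(\hat u),1)$ and $b=\hat u/\theta$, the mapping $s\mapsto\rho(s)y(s)$ is a regular parametrization of $\Gamma$, and $m$ is a positive, continuously differentiable multiple of $R-\theta$.

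By Sard's theorem, almost every $\theta$ is a regular value of $R$ and differs from its value at the initial point of $\Gamma$. If $\rho$ is constant on an interval, then $\Gamma$ contains a segment parallel to $\hat u/\theta-x$. This happens for only countably many $\theta$, since segments in $\Gamma$ with different directions do not overlap. We may therefore fix $\theta$ so that (i) holds and $\rho$ is constant on no interval. Note that $\rho(0)>1$ and $\rho(1)=\theta$.

Choose $\eta\in(\theta,1)$ different from the values of $\rho$ at the zeros of $m$. Let $s_0$ be the least $s$ with $m(s)\le0$ and $\rho(s)\le\eta$. Then $s_0>0$, and $\rho>\eta$ on $E\cap[0,s_0)$. We next define $s^*$ and a cutting point $\bar s$.

If $m(s_0)<0$, put $s^*=\bar s=s_0$. By minimality, $\rho>\eta\ge\rho(s^*)$ just to the left of $s^*$.

If $m(s_0)=0$, then $\rho(s_0)<\eta$, so $m>0$ just to the left of $s_0$. The zero is simple, and hence $m<0$ on some interval $(s_0,s_1]$. There are two possibilities.

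- If $\rho$ takes a value below $\rho(s_0)$ there, let $s^*=\bar s$ be its first minimizer on $[s_0,s_1]$. Again $\rho>\rho(s^*)$ just to the left of $s^*$.
- Otherwise, put $s^*=s_0$, and choose $\bar s\in(s_0,s_1]$ with $\rho(\bar s)>\rho(s_0)$.

Replace $b$ by $y(\bar s)$ and rescale the parameter. In every case (i) holds, and (ii) holds for small $\Delta$. For (iii), take $e$ slightly to the left of $s^*$ if $s^*=1$, and $e=1$ otherwise.

Finally, simple zeros vary continuously with $b$, no new zeros arise under a small perturbation, and all the inequalities are strict. Hence $b$ may be taken rational. □

We also use a classical consequence of Hopf's degree theorem; see [6, Chapter 3, Section 6].

**Lemma 3.6** (cancellation of zeros)**.** *Let $\Omega\subseteq\Re^N$, $N\ge2$, be open and connected. Let $V:\Omega\to\Re^N$ be continuously differentiable with finitely many zeros, all nondegenerate, whose indices $\operatorname{sign}\det V'$ sum to zero. Then some continuous mapping $\tilde V:\Omega\to\Re^N\setminus\{0\}$ agrees with $V$ outside a compact subset of $\Omega$.*

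Indeed, the zeros can be enclosed in one embedded closed ball in $\Omega$. On its boundary $V/\|V\|$ has degree zero, so the boundary values extend over the ball without zeros.

**Proof of Theorem 3.3.** **(a)** If $x\in\operatorname{int}D$, then $\phi(u)^{\mathrm T}(u-x)>0$ on $S$. Suppose that $B_k\bar f\le x$ for all $k$. Then $g_k(\bar f)<0$. If $u=B_kf\in S$, then
$$\phi_k(f)^{\mathrm T}(f-\bar f)\ge\phi(u)^{\mathrm T}(u-x)>0,$$
so Theorem 2.3 applies.

**(b)** By decreasing $x$ slightly, we may assume that it is rational. Take $b,s^*,e,\Delta$ from Lemma 3.5, and put $\delta=\min\{2\Delta,\rho(e)-\rho(s^*)\}$. Choose an even $N$ so large that
$$(N-1)\delta>\rho(s^*)+\Delta,\qquad d:=N\rho(s^*)+\Delta<N.\tag{3.1}$$

Use $N$ copies and the demand $d$. Copy $i$ has two routes $(i,0)$ and $(i,1)$, with load vectors $x$ and $b$. Splitting the demand equally among the routes $(i,0)$ gives loads below $x$. For any route flow $h$, write
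$$\lambda_i=h_{i0}+h_{i1},\qquad s_i=h_{i1}/\lambda_i\quad\text{if }\lambda_i>0.$$
The load of a used copy is $\lambda_iy(s_i)$, so its constraint reads $\lambda_i\le\rho(s_i)$. The delay on route $(i,r)$ is
$$\gamma_i\,[1+(r-s_i)m(s_i)],\qquad\text{where }\gamma_i=\beta_i\phi(s_i)^{\mathrm T}y(s_i).\tag{3.2}$$
An unused copy has no queue, and we set $\gamma_i=0$ for it.

*Step 1: a connected set.* On the cube $Q=[0,1]^N$, define the spare capacity
$$\kappa(s)=\sum_{i=1}^N\rho(s_i)-d.$$
It equals $-\Delta$ at $(s^*,\dots,s^*)$. By (ii), it exceeds $\Delta$ at every other point of $E^N$. We claim that these other points lie in one component $\Omega_0$ of $\{s\in Q\mid\kappa(s)>0\}$.

Start at such a point and move the coordinates equal to $s^*$ to $e$, one at a time. By (iii), $\kappa$ drops by less than $\Delta$ during a move, and is larger after it than before. Now every coordinate has $\rho(s_i)\ge\rho(s^*)+\delta$, and the same bound holds for $\rho(0)$. Move the coordinates to $0$, one at a time. During these moves,
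$$\kappa>(N-1)\delta-\rho(s^*)-\Delta>0$$
by (3.1). This proves the claim.

The open set $\Omega=\Omega_0\cap\operatorname{int}Q$ is also connected, since a path in $\Omega_0$ can be contracted slightly towards the centre of $Q$.

*Step 2: a vector field.* For $z\in E$, let $I_z=[z-\varepsilon,z+\varepsilon]\cap[0,1]$. Take $\varepsilon$ so small that these intervals are disjoint and $\kappa$ has no zero in any box $I_{z_1}\times\dots\times I_{z_N}$.

By (i), there is a continuously differentiable $v:[0,1]\to\Re$ with the following properties: $v=-m$ outside $I_0\cup I_1$; $v(0)>0>v(1)$; all zeros of $v$ are simple; and exactly one of them lies in $I_1$. The signs of $v'$ at the zeros sum to $-1$.

Put $V(s)=(v(s_1),\dots,v(s_N))$. Its zeros are nondegenerate, interior to $Q$, and contained in the boxes. Their indices sum to $(-1)^N=1$. Since $s^*\ne0$, the box around $(s^*,\dots,s^*)$ contains exactly one zero, whose index is $(\pm1)^N=1$. All other zeros lie in $\Omega$, and their indices sum to zero.

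Lemma 3.6 therefore gives a continuous $\tilde V:Q\to\Re^N$ such that
$$\tilde V\ne0\ \text{ on }\{\kappa\ge0\},\qquad\tilde V=V\ \text{ on }\partial Q\cup\{\kappa=0\}.\tag{3.3}$$

*Step 3: the travel costs.* Let $\omega_i=\lambda_i/\rho(s_i)$ be the degree of saturation of copy $i$, with $\omega_i=0$ if $\lambda_i=0$. With $P=\prod_j\lambda_j$, define
$$c_{ir}(h)=M+\omega_i-(r-s_i)P\,\tilde V_i(s),$$
where the last term is zero if $P=0$. These functions are continuous, and they are positive for large $M$.

Suppose that $(h,\beta)$ is an equilibrium, with least generalized route cost $\pi$. Average the generalized costs in a used copy with the weights $1-s_i$ and $s_i$. By (3.2), this gives
$$\pi=M+\omega_i+\gamma_i>M.$$
The routes of an unused copy would cost $M$. Hence all copies are used, and $P>0$.

We have $\omega_i\le1$, and $\gamma_i>0$ only if $\omega_i=1$. Therefore $\omega_i=\min\{\pi-M,1\}$ and $\gamma_i=[\pi-M-1]_+$ for all $i$. Denote the latter number by $\gamma$. Summing $\lambda_i=\omega_i\rho(s_i)$ shows that $\kappa(s)\ge0$, with equality if $\gamma>0$. Comparing the two routes of copy $i$ gives
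$$P\tilde V_i(s)-\gamma m(s_i)\ \begin{cases}\le0,&s_i=0,\\=0,&0<s_i<1,\\\ge0,&s_i=1.\end{cases}\tag{3.4}$$

If $\kappa(s)>0$, then $\gamma=0$. For $s\in\operatorname{int}Q$, (3.4) gives $\tilde V(s)=0$, contrary to (3.3). For $s\in\partial Q$, it contradicts $v(0)>0>v(1)$.

If $\kappa(s)=0$, then $s$ lies in none of the boxes, so some $s_i$ lies outside all the intervals $I_z$. For this $i$ we have $0<s_i<1$, and the left-hand side of (3.4) is $-(P+\gamma)m(s_i)\ne0$. This is again a contradiction, so no equilibrium exists.

**(c)** As before, we take $x$ rational. Suppose first that $U$ is convex. Choose a positive $\hat u\in S$ with $\phi(\hat u)^{\mathrm T}(\hat u-x)<0$. Since $x\in\operatorname{int}U$, the ray from $x$ through $\hat u$ meets $S$ only at $\hat u$, and leaves $U$ there. Take $b>0$ slightly beyond $\hat u$. The inequalities required in Lemma 3.4 hold, and by compactness they persist when $b$ is perturbed to a rational vector. That lemma supplies the model.

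Suppose next that the gradient rule holds, and use the segment of Lemma 3.5. Differentiating $g(\rho(s)y(s))=0$ gives $m=-\rho'/\rho$. Since $\rho(0)>\rho(s^*)$ and $\rho'(1)>0$, every minimizer of $\rho$ on $[0,1]$ is interior and belongs to $E$. Thus $s^*\in(0,1)$ is the unique minimizer. As it is a simple zero of $m$, it has a neighbourhood $J\subset(0,1)$ with
$$(s-s^*)m(s)<0,\qquad\forall s\in J\setminus\{s^*\}.\tag{3.5}$$

Use the routes of part (b) with two copies. Choose $d\in(2\rho(s^*),2)$ so close to $2\rho(s^*)$ that $\rho(s_1)+\rho(s_2)=d$ implies $s_1,s_2\in J$. The demand can be carried with loads below $x$. Put
$$\sigma_i=\sum_{r=0}^1(r-s^*)h_{ir},\qquad c_{1r}=M+(r-s^*)\sigma_2,\qquad c_{2r}=M-(r-s^*)\sigma_1.$$
These costs are affine with a skew-symmetric linear part, and positive for large $M$. Their flow-weighted mean is $M$. A used copy has $\sigma_i=\lambda_i(s_i-s^*)$. No feasible flow has $\sigma=0$, since this would give $d\le2\rho(s^*)$.

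We show that there is no equilibrium for the costs $\alpha c$ with $\alpha\ge0$ and $(\alpha,\beta)\ne0$. In such an equilibrium, the least generalized cost satisfies
$$d\pi=\alpha Md+\lambda_1\gamma_1+\lambda_2\gamma_2.$$
If one copy has no queue, averaging its route costs with the weights $1-s^*$ and $s^*$ gives $\pi\le\alpha M$. Hence $\beta=0$, $\alpha>0$ and $\pi=\alpha M$. All four costs $c_{ir}$ are then at least $M$, so $\sigma=0$, which is impossible.

If both copies have queues, both are saturated. Then $s_1,s_2\in J$, all routes are used, and
$$\alpha\sigma_2+\gamma_1m(s_1)=0,\qquad-\alpha\sigma_1+\gamma_2m(s_2)=0.$$
Multiplying by $\sigma_1$ and $\sigma_2$ and adding gives $\sum_i\gamma_i\lambda_i(s_i-s^*)m(s_i)=0$. By (3.5), again $\sigma=0$.

Finally, suppose that the costs $t(f)+\varepsilon f$ admitted equilibria for a sequence $\varepsilon\to0$. Divide the generalized costs by $1+\|\beta\|$ and pass to a convergent subsequence. The limit is an equilibrium of the kind just excluded. Hence a small $\varepsilon>0$ gives the required strongly monotone costs. □

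## 4 Consequences for the variational inequality model and for pricing

We can now identify exactly the restrictions for which the characterization of [11] is valid.

**Theorem 4.1** (existence forces the characterization)**.** *For a restriction satisfying Assumption 3.1, the following are equivalent.*

**(a)** *The set $U$ is convex and the gradient rule holds.*

**(b)** *In every strictly feasible model, the equilibrium flows are the solutions to* [VIP-SC].

**(c)** *Every strictly feasible model has an equilibrium.*

**(d)** *Every strictly feasible model with affine, strongly monotone costs has an equilibrium.*

**(e)** *Every strictly feasible model with affine, strongly monotone costs has at most one equilibrium flow.*

**Proof.** Assume (a). For $u\in S$ and $x\in U$, convexity gives $\nabla g(u)^{\mathrm T}x\le\nabla g(u)^{\mathrm T}u$. If $g(x)<0$, the inequality is strict, because it also holds for $(1+\varepsilon)x$ and its right-hand side is positive.

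A strictly feasible model is therefore regular and satisfies (2.2). Theorem 2.3 gives (c), and hence (d). Since $F\cap G\subseteq F(f)$, Theorem 2.2 and (2.1) give (b). Further, (b) implies (e), because a strongly monotone variational inequality has at most one solution. It remains to show that (d) and (e) both fail when (a) fails.

We first claim that, if (a) fails, there is an $x>0$ with $g(x)<0$ and $x\notin D$. Otherwise $U\subseteq D$, since the positive loads with $g<0$ are dense in $U$. Then $U$ and $D$ have the same positive points, so $U$ is the closure of a convex set. Moreover, each positive $u\in S$ maximizes the linear function with coefficient vector $\phi(u)$ over $U$. Hence $\phi(u)$ is a positive multiple of $\nabla g(u)$, and this extends to all of $S$ by continuity. Thus (a) would hold, which proves the claim.

To refute (e), take such an $x$ and a positive $u\in S$ with $\phi(u)^{\mathrm T}(x-u)>0$. After small perturbations, $u=db$ and $x=dx'$, with $d>0$ and $b,x'$ rational. Use one copy, the demand $d$, and two routes with load vectors $x',b$ and costs $1,2$. Add a small term $\varepsilon f$ to $t$. Sending all flow along the first route is strictly feasible, and is an equilibrium with $\beta=0$. Sending it all along the second is an equilibrium for large $\beta$.

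To refute (d) when the gradient rule holds, apply Theorem 3.3(c). If the rule fails, it fails at a positive $u\in S$. The nonnegative vectors $\phi(u)$ and $\nabla g(u)$ are then linearly independent, so some $p$ satisfies
$$\nabla g(u)^{\mathrm T}p>0>\phi(u)^{\mathrm T}p.\tag{4.1}$$
For small $\varepsilon>0$, Lemma 3.4 applies to rational vectors $x$ and $b$ sufficiently close to $u-\varepsilon p$ and $u+\varepsilon p$. □

The implication from (a) to (b) is the result of [11], with convexity required of the set rather than of the function, as in Lasserre [10]. The implications leading back to (a) are the new part. The next result separates the two conditions in (a).

**Theorem 4.2** (the gradient rule alone)**.** *For a restriction satisfying Assumption 3.1, the following are equivalent.*

**(a)** *The gradient rule holds.*

**(b)** *In every regular model, each solution to* [VIP-SC] *is an equilibrium flow.*

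**(c)** *Every regular model with separable costs has an equilibrium.*

**Proof.** Assume (a). Then (2.1) applies to each solution to [VIP-SC]. For separable costs it also applies to a minimizer of $\sum_a\int_0^{f_a}t_a(s)\,ds$ over the compact set $F\cap G$. This proves (b) and (c).

If (a) fails, take the two-route model obtained from (4.1), with constant costs. For a sufficiently short segment, $g$ has a positive derivative along $[x,b]$. The model is then regular, and its unique saturated flow solves [VIP-SC]. By Lemma 3.4 it has no equilibrium. □

Thus separable costs force only the gradient rule, whereas asymmetric costs force convexity as well.

A traffic manager may be able to choose $\phi$, for example as the pattern of tolls charged when a restriction becomes saturated. Theorem 3.3 shows how much such a choice can achieve.

**Corollary 4.3** (choice of a queue distribution)**.** *Let $g$ be as in Assumption 3.1, and let $X$ be a nonempty compact set of positive loads. If $g<0$ on $\operatorname{conv}X$, then some $\phi$ satisfying that assumption makes every load in $X$ safe. Conversely, if such a $\phi$ exists, then $g\le0$ on $\operatorname{conv}X$.*

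**Proof.** Let $C$ consist of the nonnegative vectors dominated by a point of $\operatorname{conv}X$. Under the first hypothesis, $C$ is compact, convex and disjoint from $S$. For $u\ge0$, put $\phi_0(u)=u-\operatorname{proj}_C(u)$. This vector is nonnegative, since a coordinate of the projection exceeding that of $u$ could be lowered within $C$. Further,
$$\phi_0(u)^{\mathrm T}(u-x)\ge\|\phi_0(u)\|^2>0,\qquad\forall u\in S,\ \forall x\in X.$$
By compactness, the left-hand side remains positive for a sufficiently close smooth nonnegative approximation $\phi$ of $\phi_0$. Then $X\subset\operatorname{int}D$, and Theorem 3.3(a) applies.

Conversely, Theorem 3.3(b) gives $X\subseteq D$. The kernel is convex, and its positive points lie in $U$. □

For the linear restriction $\sum_ju_j/\mu_j\le1$ with saturation flows $\mu_j$ and a constant $\phi>0$, the kernel is
$$D=\{x\ge0\mid\phi^{\mathrm T}x\le\min_j\phi_j\mu_j\}.$$
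Smith's choice $\phi_j=1/\mu_j$ gives $D=U$. Equal delays give only $\sum_jx_j\le\min_j\mu_j$.

For a nonconvex restriction, the gradient rule need not be the best choice. Let $g(u)=u_1+u_2+u_1u_2-3$, as in Example 2.4. With $p=1+u_1\in[1,4]$, the inequalities defining the kernel of the gradient rule read
$$\frac{4(1+x_1)}{p}+p(1+x_2)\le8.$$
The left-hand side is convex in $p$, so the kernel is $\{x\ge0\mid4x_1+x_2\le3,\ x_1+4x_2\le3\}$. Equal delays give the strictly larger kernel $\{x\ge0\mid x_1+x_2\le2\}$.

## 5 Conclusions and further research

For restrictions satisfying Assumption 3.1, the loads that guarantee an equilibrium are determined, up to boundary points, by the kernel. The kernel contains the whole feasible region exactly when that region is convex and the queue follows the gradient. Consequently, any such restriction that admits an equilibrium in all strictly feasible models is described by [VIP-SC].

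Three questions remain open. We have not decided which boundary points of the kernel are safe. When convexity and the gradient rule both fail, the costs in Theorem 3.3(b) are only continuous, and more loads might be safe if the costs are required to be monotone. Finally, the general counterexamples use streams with several links, unlike Example 2.4; we have not determined the safe loads when every stream must be a single link.
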